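# The Limits of Structural Invariants for Recursive Architectures with Loose Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Iosif and Sifakis verify parametric systems specified in Configuration Logic by means of trap and mutex invariants. Their method requires the specification to declare the component at each end of each interaction. We study how far this requirement can be relaxed by allowing *loose* ends, which may attach to any component of a given type. A method *extends* to a class of specifications if some sound terminating verifier, of any kind, proves every specification in the class whose instances are all proved safe by the method.

When each loose variable occurs once, we determine exactly which kinds of ports may be loose, assuming that every port labels some transition. Mutexes extend if and only if every permitted port can fire twice in a row. Traps, alone or with mutexes, extend if and only if every permitted port is read-only. Traps combined with the slightly larger family of mutexes accepted by the original WSκS encoding tolerate no kind of loose port. When loose variables may occur twice, traps alone tolerate none either. In each negative case even a semi-algorithm is impossible, already for a fixed library of components.

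**Keywords:** Parameterized Verification, Configuration Logic, Structural Invariants, Undecidability

## 1. Introduction

A safety proof for a parametric system must cover infinitely many finite instances. Structural invariants divide this task in two. Each instance must be proved safe by the traps and mutexes of its Petri net, and the existence of these proofs must be established for all instances at once.

Bozga, Iosif and Sifakis [1] automate the second step for architectures defined inductively in Configuration Logic (CL), by a reduction to the decidable logic WSκS. They impose two syntactic restrictions [1, Assumption 2 and Def. 10], under which every end of an interaction refers to a component declared in the same unfolding of the definitions. The logic itself is more liberal. A variable may occur in an interaction without being declared as a component, and it can then denote any component of the right type, or none. Such a *loose end* describes a link to an unspecified peer.

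In this paper we ask which loose ends the method can accommodate. Showing that its verification condition becomes undecidable would not settle the question, because an undecidable sufficient condition might be replaced by a decidable one that proves more systems safe. We therefore consider all sound verifiers that are at least as strong as the method.

### 1.1. Running Example

A station, of type $\mathsf{St}$, has transitions $\mathfrak n\xrightarrow{in}\mathfrak t$ and $\mathfrak t\xrightarrow{out}\mathfrak n$, where $\mathfrak t$ means that it holds a token. The following rules add shortcuts to the token ring of [1]:

$$\begin{aligned}
\mathit{Ring}()&\leftarrow\exists x\exists y\exists z.\ \mathsf{St}^{\mathfrak t}(x)*\langle x.out,y.in\rangle*\mathit{Chain}(y,z)*\langle z.out,x.in\rangle\\
\mathit{Chain}(x,z)&\leftarrow\mathsf{St}^{\mathfrak n}(x)*\langle x.out,z.in\rangle*\mathsf{St}^{\mathfrak n}(z)\\
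\mathit{Chain}(x,z)&\leftarrow\exists y\exists v.\ \mathsf{St}^{\mathfrak n}(x)*\langle x.out,y.in\rangle*\langle x.out,v.in\rangle*\mathit{Chain}(y,z)
\end{aligned}$$

The variable $v$ is loose, so a shortcut may lead to any station. The models contain arbitrarily large grids, and the encoding of [1] does not apply. The invariants themselves still work: in every model the $\mathfrak t$-places form a mutex, which proves that no two stations hold a token together. We want to know whether a verifier can find all proofs of this kind.

### 1.2. Contributions of this Work

The answer depends on the transitions labeled by the loose ports. We assume that every port labels at least one. A port is *passive* if it never changes the state, *repeatable* if it can fire twice in a row, and *one-shot* if it is not repeatable. For a component storing one bit:

- the test $\{1\to1\}$ is passive;
- the write $\{0\to1,\ 1\to1\}$ is repeatable but not passive;
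- the test-and-set $\{0\to1\}$ is one-shot.

Theorem 1 identifies the kinds of ports that may be loose:

| Invariants | Each loose variable occurs once | Loose variables may occur twice |
|---|---|---|
| mutexes | exactly the repeatable ports | not classified here |
| traps, with or without mutexes | exactly the passive ports | none |
| traps and weak mutexes | none | none |

Here *mutexes* are those of [1, Def. 11], and *weak mutexes* are the sets accepted by the WSκS formula of [1, §6.5]. By the last row, the full strength of the verification condition of [1] cannot be retained if any kind of port may be loose without further restriction. The proof has two parts.

1. We encode Post's correspondence problem so that a solution yields a reachable error, whereas the absence of solutions yields a structural proof for every model. This gap excludes all sound semi-algorithms, whatever logic or abstraction they use.
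2. We give verifiers for the positive cases. For passive ports, we redirect all loose ends to boundedly many components. For repeatable ports, we separate the loose ends from their interactions and use cardinality constraints to decide whether they can be reattached.

Section 2 gives the definitions and Section 3 states the theorem. Sections 4 and 5 prove its negative and positive parts. Section 6 discusses related work and Section 7 concludes.

## 2. Definitions

### 2.1. Systems and Specifications

We recall the model of [1]. A *library* consists of finitely many component types and interaction types. A component type is a finite-state machine whose transitions are labeled by *ports*. Different types have disjoint states and ports, even when we give them the same names. An interaction type has a tuple of ports.

**Assumption 1.** Every port labels at least one transition.

A *configuration* assigns a finite set of indices to each component type, a state to each resulting component, and a finite set of index tuples to each interaction type. It is *tight* if every end of every interaction denotes a component of the type that owns the port of that end.

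The Petri net of a configuration has a place $q[c]$ for each component $c$ and each state $q$ of its type. For a set $X$ of states, we write $X[c]=\{q[c]\mid q\in X\}$. An interaction is *live* if its ends denote existing, pairwise distinct components. A live interaction with ports $p_1,\dots,p_k$ and components $c_1,\dots,c_k$ contributes one transition $t$ for each choice of local transitions $q_i\xrightarrow{p_i}q_i'$, with

$${}^\bullet t=\{q_i[c_i]\mid i\in[1,k]\},\qquad t^\bullet=\{q'_i[c_i]\mid i\in[1,k]\}.$$

Other interactions cannot fire [1, Def. 1 and §5.3] and contribute no transitions. The states of the configuration give the initial marking $m_0$. All markings considered below are *precise*, i.e. they contain exactly one place of each component.

CL formulae are built from $\mathsf{emp}$, component atoms $\mathsf C^q(x)$, interaction atoms and predicate atoms, using $*$ and $\exists$. Component atoms with unspecified state can be eliminated by listing the alternatives. As in [3], we write an interaction atom as $\langle x_1.p_1,\dots,x_k.p_k\rangle$ when the ports determine its type. Predicates are defined by a finite set of inductive rules.

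An *unfolding* of a sentence is obtained by rewriting all predicate atoms along a finite *rewriting tree*, renaming bound variables apart and dropping the quantifiers. It is a separating conjunction of component and interaction atoms. A model of an unfolding is obtained by assigning indices, from an infinite set, to its variables, so that distinct atoms of the same type receive distinct indices or tuples. The models of a sentence are the models of its unfoldings [1, Lemma 1].

A *query* consists of a library, a set of rules, a sentence and an error condition. In a *deadlock* query, the error markings are those enabling no transition. In a *reachability* query for states $q_1,\dots,q_n$, they are those containing pairwise distinct places $q_1[c_1],\dots,q_n[c_n]$. A query is *unsafe* if an error marking is reachable in some model.

### 2.2. Structural Invariants

**Definition 1.** A set $\sigma$ of places is

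- a *trap* if $\sigma\cap m_0\ne\emptyset$ and, for all $t$, $\sigma\cap{}^\bullet t\neq\emptyset$ implies $\sigma\cap t^\bullet\ne\emptyset$;
- a *mutex* if $|\sigma\cap m_0|=1$ and, for all $t$, $|\sigma\cap{}^\bullet t|=|\sigma\cap t^\bullet|\le1$;
- a *weak mutex* if $|\sigma\cap m_0|=1$ and, for all $t$, $\min(2,|\sigma\cap{}^\bullet t|)=\min(2,|\sigma\cap t^\bullet|)$.

The first two notions are those of [1, Def. 11]. The condition on transitions in the third is the one expressed by the formula $\omega$ of [1, §6.5].

Every reachable marking meets every trap and has exactly one token in every mutex. It also has exactly one token in every weak mutex $\sigma$, because a transition with two input places in $\sigma$ is disabled as long as $\sigma$ holds one token.

We consider four *methods*: $\mathsf T$ uses traps, $\mathsf M$ uses mutexes, $\mathsf{TM}$ uses both, and $\mathsf{TW}$ uses traps and weak mutexes. A marking *passes* a method if it satisfies the above conditions for all the sets that the method uses. A query is *$X$-provable* if no model has an error marking that passes $X$. A $\mathsf T$-provable or $\mathsf M$-provable query is $\mathsf{TM}$-provable, and a $\mathsf{TM}$-provable query is $\mathsf{TW}$-provable.

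### 2.3. Loose Ends

The *graph* of a port has an edge $(q,q')$ for each transition $q\to q'$ labeled by that port, and no isolated vertices. We consider these graphs up to isomorphism. A port graph is *passive* if all its edges are loops. It is *repeatable* if some vertex has both an incoming and an outgoing edge, and *one-shot* otherwise. In particular, passive graphs are repeatable.

**Definition 2.** An *end* of an unfolding is a position $x.p$ in one of its interaction atoms. It is *bound* if the unfolding contains an atom $\mathsf C^q(x)$ such that $\mathsf C$ owns $p$. Otherwise the end is *loose*, and $x$ is a *loose variable*.

For a set $\mathcal G$ of port graphs and $k\ge1$, the class $\mathsf{CL}[\mathcal G,k]$ consists of the queries such that, in every unfolding, the port of each loose end has its graph in $\mathcal G$ and each loose variable occurs at most $k$ times.

The queries handled in [1] belong to $\mathsf{CL}[\emptyset,1]$. The running example belongs to $\mathsf{CL}[\{G\},1]$, where $G$ is the one-shot graph $\mathfrak n\to\mathfrak t$.

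## 3. The Extension Problem

**Definition 3.** A method $X$ *extends* to a class $\mathcal C$ of queries if some algorithm terminates on all queries in $\mathcal C$, accepts those that are $X$-provable and rejects those that are unsafe. It is *blocked* on $\mathcal C$ if no recursively enumerable set contains all $X$-provable queries of $\mathcal C$ and no unsafe query of $\mathcal C$.

An extension may answer either way on the remaining queries. A blocked method does not extend, and no sound proof system with checkable proofs subsumes it.

**Theorem 1.** *Let $\mathcal G$ be a set of port graphs.*

1. *$\mathsf M$ extends to $\mathsf{CL}[\mathcal G,1]$ if and only if all graphs in $\mathcal G$ are repeatable.*
2. *Each of $\mathsf T$ and $\mathsf{TM}$ extends to $\mathsf{CL}[\mathcal G,1]$ if and only if all graphs in $\mathcal G$ are passive.*
3. *$\mathsf{TW}$ extends to $\mathsf{CL}[\mathcal G,1]$ if and only if $\mathcal G=\emptyset$.*
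4. *For $k\ge2$, each of $\mathsf T$, $\mathsf{TM}$ and $\mathsf{TW}$ extends to $\mathsf{CL}[\mathcal G,k]$ if and only if $\mathcal G=\emptyset$.*

*In each negative case the method is blocked, separately for deadlock queries and for reachability of a single state. This holds already for a fixed library, predicates of arity at most five and rules with at most one predicate atom.*

## 4. Undecidability Results

### 4.1. Encoding Post's Correspondence Problem

Fix a port graph $G$ with vertex set $V$, and an edge $(e,f)$ of $G$. If $G$ is not passive, choose $e\neq f$.

An instance of Post's correspondence problem is a finite set of pairs $(u,u')$ of nonempty words over $\{\mathtt a,\mathtt b\}$. A solution is a nonempty sequence of these pairs whose first and second entries concatenate to the same word. Solvability is undecidable [12], so the unsolvable instances are not recursively enumerable.

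Our unfoldings consist of two rows of *cells*, spelling the two concatenations. If the $i$-th letter of row $r$ is $b$, the $i$-th cell of that row has *color* $\chi=(r,b,i\bmod3)$. The opposite color is $\bar\chi=(3-r,b,i\bmod 3)$. We use the following component types:

- a *relay* $\mathsf{Rel}$, with transitions $0\xrightarrow{in}1\xrightarrow{out}2$;
- a *monitor* $\mathsf{Mon}$, with transitions $ok\xrightarrow{tick}ok$ and $ok\xrightarrow{fail}err$;
- for each of the twelve colors, a *socket* $\mathsf{Sock}_\chi$, having a port $p_\chi$ with graph $G$.

A cell of color $\chi$ contains one socket of type $\mathsf{Sock}_\chi$ and an interaction, called its *plug*, with a loose end on port $p_{\bar\chi}$.

A *gadget* completes the library and supplies predicate-free formulae $\mathit{Start}(\mathbf x)$ and $\mathit{Cell}_\chi(\mathbf x,\mathbf x',z)$. The first declares the components $\mathbf x$. The second declares $\mathbf x'$ and the other components of a cell, and connects them to $\mathbf x$. The first entry of each tuple is a relay, and $z$ is the monitor.

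Let $\mathit{Row}_{r,u,h}(\mathbf x,\mathbf x',z)$ chain the cells of row $r$ that spell $u$ at positions $h+1,\dots,h+|u|$, with the intermediate tuples existentially quantified. For each pair $(u,u')$ of the instance and all $h,h'\in\mathbb Z_3$, we take the following rules, with subscripts computed modulo 3:

$$\begin{aligned}
\mathit{Init}(\mathbf x,\mathbf y,z)\leftarrow{}&\mathit{Start}(\mathbf x)*\mathit{Start}(\mathbf y)*\mathsf{Mon}^{ok}(z)*\langle z.tick\rangle\\
\mathit{Pair}_{|u|,|u'|}(\mathbf x',\mathbf y',z)\leftarrow{}&\exists\mathbf x\exists\mathbf y.\ \mathit{Init}(\mathbf x,\mathbf y,z)*\mathit{Row}_{1,u,0}(\mathbf x,\mathbf x',z)*\mathit{Row}_{2,u',0}(\mathbf y,\mathbf y',z)\\
\mathit{Pair}_{h+|u|,h'+|u'|}(\mathbf x',\mathbf y',z)\leftarrow{}&\exists\mathbf x\exists\mathbf y.\ \mathit{Pair}_{h,h'}(\mathbf x,\mathbf y,z)*\mathit{Row}_{1,u,h}(\mathbf x,\mathbf x',z)*\mathit{Row}_{2,u',h'}(\mathbf y,\mathbf y',z)\\
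\mathit{Root}()\leftarrow{}&\exists\mathbf x\exists\mathbf y\exists z.\ \mathit{Pair}_{h,h'}(\mathbf x,\mathbf y,z)*\langle x_1.out,y_1.out,z.fail\rangle
\end{aligned}$$

The unfoldings of $\mathit{Root}()$ correspond to the nonempty sequences of pairs.

**Lemma 1.** *Suppose that, for a given gadget and method $X$, every unfolding satisfies the following.*

*(A) If its rows spell the same word, it has a tight model in which a deadlock containing $err[z]$ is reachable.*

*(B) If one of its models has a marking that contains $err[z]$ and passes $X$, its rows spell the same word.*

*Then $X$ is blocked on the resulting deadlock queries, and also on the resulting reachability queries for $err$.*

*Proof:* Every deadlock contains $err[z]$, since otherwise $\langle z.tick\rangle$ is enabled. Hence both queries are unsafe if the instance is solvable, by (A), and both are $X$-provable if it is not, by (B). A recursively enumerable set as in Definition 3 would therefore allow us to enumerate the unsolvable instances. □

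Consider a model whose rows have lengths $n_1$ and $n_2$. Put $\pi_r(i)=j$ if the plug of cell $i$ in row $r$ is attached to the socket of cell $j$ in the other row. This defines partial maps $\pi_r:[1,n_r]\rightharpoonup[1,n_{3-r}]$ that preserve letters and residues modulo 3. By counting, both are bijections if both are surjective, or if both are total and injective.

A pair $(i,j)\in[1,n_1]\times[1,n_2]$ is a *backward crossing* if $\pi_1(i)<j$ and $\pi_2(j)<i$. It is a *forward crossing* if $\pi_1(i)>j$ and $\pi_2(j)>i$.

**Lemma 2.** *Suppose that $\pi_1,\pi_2$ are total and have no backward crossing. If they are bijections, or have no forward crossing, then the rows spell the same word.*

*Proof:* It suffices to show that $n_1=n_2$ and that both maps are the identity.

Suppose first that the maps are bijections, so $n_1=n_2$. If they are not both the identity, let $i$ be the largest index moved by either of them, say by $\pi_1$. Both maps permute $[1,i]$, so $\pi_1(i)\le i-3$ by preservation of residues. By injectivity, some $j\in\{i-1,i\}$ has $\pi_2(j)<i$. Then $(i,j)$ is a backward crossing, a contradiction.

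Suppose next that there is no crossing of either kind. If $\pi_1(i+1)\le\pi_1(i)$, then $\pi_1(i+1)\le\pi_1(i)-2$ by preservation of residues. Take $j=\pi_1(i)-1$. If $\pi_2(j)>i$, then $(i,j)$ is a forward crossing, and otherwise $(i+1,j)$ is a backward crossing. Thus $\pi_1$ is strictly increasing, and symmetrically so is $\pi_2$. It follows that $n_1=n_2$ and that both are the identity. □

The gadgets below turn crossings into violated invariants. We omit row superscripts when discussing a single row.

### 4.2. A Gadget for Traps

A socket has states $V\uplus\{new,old\}$. Besides its $p_\chi$-transitions, it has $new\xrightarrow{open}e$ and $f\xrightarrow{close}old$. Let $\mathit{Start}(x)=\mathsf{Rel}^1(x)$ and

$$\begin{aligned}
\mathit{Cell}_\chi(x,x',z)=\exists y\exists y'\exists s\exists v.\ &\mathsf{Rel}^0(y)*\mathsf{Rel}^0(y')*\mathsf{Rel}^0(x')*\mathsf{Sock}_\chi^{new}(s)\\
&*\langle x.out,\ y.in,\ s.open\rangle\\
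&*\langle y.out,\ y'.in,\ v.p_{\bar\chi},\ z.tick\rangle\\
&*\langle y'.out,\ x'.in,\ s.close\rangle .
\end{aligned}$$

A row of length $n$ has relays $w_0,\dots,w_{3n}$ and sockets $s_1,\dots,s_n$. Call the interaction between $w_{\ell-1}$ and $w_\ell$ *link $\ell$*. Link $3i-2$ opens $s_i$, link $3i-1$ is plug $i$, and link $3i$ closes $s_i$. The resulting queries belong to $\mathsf{CL}[\{G\},1]$.

For passive $G$, the *exclusive variant* adds the atom $\langle v.p_{\bar\chi}\rangle$ to each cell. Its queries belong to $\mathsf{CL}[\{G\},2]$. The added transitions are self-loops, so they do not affect which sets are traps.

**Proposition 1.** *This gadget and its exclusive variant satisfy (A). Property (B) holds*

1. *for $\mathsf T$, if $G$ is not passive;*
2. *for $\mathsf T$ in the exclusive variant, if $G$ is passive;*
3. *for $\mathsf{TW}$, for every $G$.*

*Proof:* For (A), attach plug $i$ of each row to socket $i$ of the other. This gives a tight model, also in the exclusive variant. For $i=1,\dots,n$, open the two sockets at position $i$, fire both plugs using the edge $(e,f)$, and close both sockets. Finally fire the $fail$ interaction. All relays are now in state $2$, all sockets in $old$ and the monitor in $err$, so the marking is a deadlock.

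For (B), let $m$ contain $err[z]$ and meet every trap.

*The marking is determined and the maps are total.* In each row, consider the sets

$$\{ok[z],\,2[w_{3n}]\},\qquad\{0[w_\ell],\,2[w_{\ell-1}]\},\qquad\{0[w_{3i}],\,old[s_i]\},$$

for $\ell\in[1,3n]$ and $i\in[1,n]$. Each is a trap: its first place is initially marked, every transition that empties this place marks the second, and no transition consumes the second. Since $ok[z]\notin m$, downward induction on $\ell$ shows that all relays are in state $2$ at $m$. Hence all sockets are in state $old$.

If plug $i$ were unattached, it would have no transitions, and $\{0[w_{3i-1}]\}$ would be a trap missed by $m$. So $\pi_1$ and $\pi_2$ are total.

*There is no backward crossing.* For positions $k<i$ in row $r$, let

$$B_r(k,i)=(V\cup\{new\})[s_k]\ \cup\ \{1[w_\ell]\mid 3k\le\ell\le3i-2\}.$$

This set is initially marked and disjoint from $m$. Every transition with an input place in it also has an output place in it, except possibly those of plug $i$ of row $r$. Indeed, opening $s_k$ or firing its port $p_\chi$ leaves its state in $V$, closing it marks $1[w_{3k}]$, and link $\ell+1$ takes the token from $1[w_\ell]$ to $1[w_{\ell+1}]$.

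If $(i,j)$ is a backward crossing, consider

$$B_1(\pi_2(j),i)\ \cup\ B_2(\pi_1(i),j).$$

The exceptional plug of each part is attached to the socket of the other part, so its transitions have an output place there. The union is thus a trap missed by $m$, a contradiction.

It remains to obtain the last hypothesis of Lemma 2 in each case.

*Case 1.* Here $e\ne f$. If no plug is attached to a socket $s$, then $\{new,e\}[s]$ is a trap missed by $m$. Both maps are therefore surjective, hence bijective.

*Case 2.* If two plugs were attached to the same socket, the unary atoms of their cells would denote the same interaction, which the separating conjunction forbids. Both maps are total and injective, hence bijective.

*Case 3.* Suppose that $m$ passes $\mathsf{TW}$ and that $(i,j)$ is a forward crossing. For positions $h<k$ in row $r$, let

$$F_r(h,k)=\{1[w_\ell]\mid3h-1\le\ell\le3k-3\}\ \cup\ (V\cup\{old\})[s_k],$$

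and put

$$\sigma=\{ok,err\}[z]\ \cup\ F_1(i,\pi_2(j))\ \cup\ F_2(j,\pi_1(i)).$$

The only initially marked place of $\sigma$ is $ok[z]$. A token enters $F_r(h,k)$ only through plug $h$ of row $r$, and no token leaves it: the link opening $s_k$ exchanges $1[w_{3k-3}]$ for $e[s_k]$. Hence every transition has equally many input and output places in $\sigma$, except those of plug $i$ in row 1 and plug $j$ in row 2.

Each of these exceptional transitions has two input places in $\sigma$, one in the monitor and one in the attached socket. It has three output places in $\sigma$, in the same two components and in the next relay. So $\sigma$ is a weak mutex. But $m$ has three tokens in $\sigma$, a contradiction. □

### 4.3. A Gadget for Mutexes

Mutexes depend on how often transitions fire, but not on their order. The second gadget therefore makes cells at different positions fire different numbers of times.

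Let $G$ be one-shot, and let $H$ be the set of its vertices that have an incoming edge. Every edge leads from $V\setminus H$ to $H$. In particular, $e\notin H$ and $f\in H$. A socket now has states $V$ and one additional transition $f\xrightarrow{reset}e$. Using the stations of §1.1, define

$$\begin{aligned}
\mathit{Start}(w,c)={}&\mathsf{Rel}^1(w)*\mathsf{St}^{\mathfrak n}(c)*\langle c.in\rangle\\
\mathit{Cell}_\chi(w,c,w',c',z)={}&\exists d\exists y\exists s\exists v.\ \mathsf{St}^{\mathfrak n}(d)*\mathsf{St}^{\mathfrak n}(c')*\mathsf{Rel}^0(y)*\mathsf{Rel}^0(w')*\mathsf{Sock}^e_\chi(s)\\
&*\langle c.out,\ d.in,\ v.p_{\bar\chi}\rangle*\langle d.out,\ c'.in,\ s.reset\rangle\\
&*\langle c'.out,\ y.in\rangle*\langle w.out,\ y.out,\ w'.in\rangle .
\end{aligned}$$

We call the four interactions of a cell its *plug*, *reset*, *deposit* and *audit*. A row has stations $c_0,\dots,c_{2n}$, sockets $s_1,\dots,s_n$, and relays $y_1,\dots,y_n$ and $w_0,\dots,w_n$.

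Tokens enter at $c_0$. Plug $i$ moves a token from $c_{2i-2}$ to $c_{2i-1}$, and reset $i$ moves it on to $c_{2i}$. From there it either continues along the row or is deposited in $y_i$. The audits check that every $y_i$ has received a token. The resulting queries belong to $\mathsf{CL}[\{G\},1]$.

**Proposition 2.** *If $G$ is one-shot, this gadget satisfies (A), and satisfies (B) for $\mathsf M$.*

*Proof:* For (A), again attach plug $i$ of each row to socket $i$ of the other. Perform $n$ rounds. In round $h$, insert one token into each row. For $i=1,\dots,h$, fire both plugs at position $i$ using $(e,f)$, and then both resets. End the round with both deposits at position $h$. After each round all stations are empty and all sockets are in state $e$.

Now fire all audits in order, followed by the $fail$ interaction. Every later transition inserts a token or moves one forward along a row, so only finitely many can fire. We thus reach a deadlock containing $err[z]$.

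For (B), let $m$ contain $err[z]$ and pass $\mathsf M$. In each row, the sets

$$\{ok[z],\,2[w_n]\},\qquad\{0[w_i],\,2[w_{i-1}]\},\qquad\{0[w_i],\,2[y_i]\}$$

are mutexes, for $i\in[1,n]$. By downward induction on $i$, all relays are in state $2$ at $m$.

For $1\le k<i\le n_r+1$, define in row $r$

$$Z_r(k,i)=H[s_k]\ \cup\ \{\mathfrak t[c_\ell]\mid2k\le\ell\le2i-2\}\ \cup\bigcup_{k\le\ell<i}\{1,2\}[y_\ell].$$

This set is initially empty, and $m$ marks its place $2[y_k]$. Consequently,

$$\text{no mutex includes both }\{ok,err\}[z]\text{ and a set }Z_r(k,i).\tag{1}$$

The transitions having an input or output place in $Z_r(k,i)$ are listed below. Except in the first line, positions refer to row $r$.

| Transitions of | Inputs in $Z_r(k,i)$ | Outputs in $Z_r(k,i)$ |
|---|---|---|
| a plug attached to $s_k$ | 0 | 1 |
| plug $i$, if $i\le n_r$ | 1 | 0 |
| plug $\ell$, for $k<\ell<i$ | 1 | 1 |
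| reset, deposit or audit $\ell$, for $k\le\ell<i$ | 1 | 1 |

None of them involves the monitor. If no plug is attached to $s_k$, then $\{ok,err\}[z]\cup Z_r(k,n_r+1)$ is a mutex, contradicting (1). Thus $\pi_1$ and $\pi_2$ are surjective, hence bijective.

Suppose that $(i,j)$ is a backward crossing, and let

$$\sigma=\{ok,err\}[z]\ \cup\ Z_1(\pi_2(j),i)\ \cup\ Z_2(\pi_1(i),j).$$

By bijectivity, the only plugs attached to the two sockets in $\sigma$ are plug $i$ of row 1 and plug $j$ of row 2. Their transitions are the only ones that touch both $Z$-sets, and each takes one token from one set and puts one into the other. By the table, $\sigma$ is a mutex, again contradicting (1). Lemma 2 now applies. □

The unsafe models in (A) are tight, and (B) covers all models. The negative results therefore remain true if one keeps only the tight models of a specification. The difficulty comes from the freedom to attach loose ends.

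## 5. Parametric Verification with Loose Ends

In this section every loose variable occurs once. Let $P$ and $Q$ be the sets of ports and states of the library, and let $a\geq 1$ bound the arities of its interaction types.

### 5.1. Gluings and their Definability

An unfolding $\eta$ is *consistent* if no two of its atoms have the same type and the same arguments. We identify component atoms with components.

A *gluing* $\gamma$ is a partial map sending loose ends to components of the type that owns their port. Its values are called *targets*. An interaction atom is *live* under $\gamma$ if all its ends are bound or glued, to pairwise distinct components. The live atoms define a marked net $N(\eta,\gamma)$ as in §2.1.

**Lemma 3.** *Up to renaming and duplicate transitions, the nets of the models of a query are exactly the nets $N(\eta,\gamma)$ with $\eta$ consistent.*

*Proof:* An unfolding that has a model is consistent, and the model determines a gluing with the same net.

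Conversely, give distinct indices to all variables, and then give each glued variable the index of its target. Several atoms may now denote the same interaction. By consistency, at most one of them has no loose end. Keep that atom, or an arbitrary one if there is none, and give a fresh index to one loose variable of each of the others. Since loose variables occur once, this affects no further atom. The result is a model, and only duplicate transitions have been lost. □

We view $\eta$ as a relational structure whose elements are its atoms. Unary relations give their types and initial states. For each $i$ and $j$, a binary relation holds when the $i$-th argument of one atom is the $j$-th argument of the other. Sets of ends and sets of places are represented by tuples of sets of atoms. The next lemma is a standard fact about monadic second-order logic (MSO) over graph grammars, see [15].

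**Lemma 4.** *Given a query and an MSO formula $\psi(X_1,\dots,X_n)$, the set of vectors $(|X_1|,\dots,|X_n|)$, taken over all unfoldings and satisfying assignments, is effectively semilinear. In particular, it is decidable whether some unfolding satisfies $\psi$ together with given linear inequalities on these cardinalities.*

*Proof:* An atom is a node of the rewriting tree together with a position in its rule. A variable of the unfolding is a class of pairs, each formed of a node and a variable of its rule, under the equivalence generated by parameter passing. This equivalence is MSO-definable in the tree, and so is the property of being a rewriting tree [1, §6.2].

Hence $\psi$ translates into WSκS, and then into an automaton over trees annotated with the sets $X_i$ [13]. Written in prefix notation, the accepted trees form a context-free language, whose letter counts are effectively semilinear [14]. Each $|X_i|$ is a linear function of those counts. □

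For a number $b$, a gluing with at most $b$ targets can be described by $b$ first-order variables and $b$ sets of ends. From this description, the input and output sets of transitions are first-order definable. Error markings and the sets of Definition 1 are then MSO-definable. By Lemma 4, the following question is decidable for each method $X$:

> $\mathrm{Alarm}(X,b)$: is there a consistent unfolding $\eta$, a gluing $\gamma$ with at most $b$ targets, and an error marking of $N(\eta,\gamma)$ that passes $X$?

By Lemma 3, a positive answer implies that the query is not $X$-provable. If there are no loose ends, the converse holds as well, with $b=0$.

### 5.2. Passive Ports

**Proposition 3.** *If all graphs in $\mathcal G$ are passive, then $\mathsf{TM}$ extends to $\mathsf{CL}[\mathcal G,1]$.*

*Proof:* The algorithm accepts exactly when $\mathrm{Alarm}(\mathsf{TM},a|P||Q|)$ has a negative answer. It accepts all $\mathsf{TM}$-provable queries, so it remains to prove soundness.

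Let $m_0,\dots,m_n=m$ be a run of $N(\eta,\gamma)$ ending in an error marking. For a component $c$ and one of its ports $p$, let $\mathrm{last}(c,p)$ be the largest $j$ such that the state of $c$ at $m_j$ has a $p$-loop, or $-1$ if there is none. For each port $p$ and state $q$ of the same type, consider the components in state $q$ at $m$. Let $R_{p,q}$ consist of $a$ of them with the largest values of $\mathrm{last}(\cdot,p)$, or of all of them if there are fewer than $a$.

We modify $\gamma$ into a gluing $\gamma'$. First unglue all ends of atoms that are not live. Then process the other loose ends one at a time. Suppose that an end with port $p$ is glued to a component $c$, in state $q$ at $m$, and that $c\notin R_{p,q}$. Then $|R_{p,q}|=a$, so we can redirect the end to a member of $R_{p,q}$ that occurs at no other end of its atom.

The gluing $\gamma'$ has at most $a|P||Q|$ targets and the same live atoms as $\gamma$. Redirection preserves the state at $m$ of every end of a live atom. Thus $m$ is still an error marking, for either kind of query. We show that it passes $\mathsf{TM}$ in $N'=N(\eta,\gamma')$.

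For a transition $t$ of the run, call a transition of $N'$ a *counterpart* of $t$ if it comes from the same atom and uses the same local transitions at the bound ends. Counterparts exist, and they have the same effect as $t$ because loose ends use only loops. So every mutex of $N'$ has the same number of tokens at $m$ as at $m_0$.

Suppose that a trap $\sigma$ of $N'$ misses $m$. Put $U_j=m_j\cup\dots\cup m_n$. We prove $\sigma\cap U_j=\emptyset$ by downward induction on $j$, starting from $j=n$. Assume it for some $j\geq1$, and let $t$ lead from $m_{j-1}$ to $m_j$.

A loose end of $t$, with port $p$ and target $c$, has $\mathrm{last}(c,p)\ge j$. Its target $c'$ under $\gamma'$ also has $\mathrm{last}(c',p)\ge j$, so some place of $c'$ in $U_j$ carries a $p$-loop. Choosing these loops gives a counterpart $t'$ with $t'^\bullet\subseteq U_j$. Since $\sigma$ is a trap, $\sigma\cap{}^\bullet t'=\emptyset$. Since $m_{j-1}\subseteq m_j\cup{}^\bullet t'$, we obtain $\sigma\cap U_{j-1}=\emptyset$.

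It follows that $\sigma\cap m_0=\emptyset$, contradicting the definition of a trap. So $m$ passes $\mathsf{TM}$ in $N'$, and the algorithm rejects. □

### 5.3. Repeatable Ports

Loose ends on repeatable ports can change the states of unboundedly many components, so we no longer try to bound the number of targets. Instead, we record which ports of which components are reached, and forget by which ends.

**Definition 4.** A *plan* for a consistent unfolding consists of

- a marking $m$ and a set $L$ of interaction atoms;
- a *prescribed state* for each loose end of an atom in $L$, belonging to the type that owns its port;
- a set $D$ of *demands* $(c,p)$, where $p$ is a port of the component $c$.

A gluing *realizes* the plan if three conditions hold. Its live atoms are those of $L$. Each loose end of $L$ is glued to a component whose state at $m$ is the prescribed one. For each demand $(c,p)$, some loose end of $L$ with port $p$ is glued to $c$.

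The *class* of a loose end of $L$ consists of its port and its prescribed state. The class of a demand $(c,p)$ consists of $p$ and the state of $c$ at $m$. A plan is described by a tuple of sets of atoms whose length depends only on the library.

**Lemma 5.** *Realizability of a plan is effectively equivalent to the conjunction of a first-order formula and linear inequalities on the cardinalities of definable sets.*

*Proof:* To *serve* a set of demands is to assign them injectively to loose ends of $L$ of the same class, so that the components bound or assigned within each atom are pairwise distinct. Put $K=|P|+a$ and $K'=2Ka|P||Q|$. We claim that a plan is realizable if and only if:

1. An atom without loose ends belongs to $L$ exactly when its components are pairwise distinct. Moreover, each atom of $L$, taken alone, can be made live by gluing its loose ends to components in the prescribed states.
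2. Each class has at most as many demands as loose ends.
3. Every set of at most $K'$ demands can be served.

Conditions 1 and 3 are first-order, and condition 2 consists of linear inequalities. All three are clearly necessary. Assume that they hold.

Call an atom *eligible* for a demand $(c,p)$ if it has a loose end of the demand's class and has no end bound to $c$. A demand is *critical* if it has fewer than $K$ eligible atoms.

We first bound the number of critical demands. Fix a class, and let $n$ be the number of atoms with an end of that class. If $n<2K$, the class has fewer than $2Ka$ demands, by condition 2. If $n\ge2K$, the component of a critical demand is bound in more than $n/2$ of these atoms, so there are fewer than $2a$ such demands. There are thus at most $K'$ critical demands in total, and we serve them by condition 3.

We add the other demands one at a time. Let $(c,p)$ be the next one. By condition 2 there is an unassigned end $x$ of its class, in some atom $A$. Among the atoms eligible for $(c,p)$, discard

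- the atom $A$;
- the atoms to which $c$ is already assigned, of which there are at most $|P|-1$;
- the atoms serving a demand of this class whose component is bound or assigned in $A$, of which there are at most $a-1$.

Fewer than $K$ atoms are discarded, so an eligible atom remains. Let $y$ be one of its ends of the required class. If $y$ is unassigned, serve $(c,p)$ at $y$. Otherwise, move the demand served at $y$ to $x$, and serve $(c,p)$ at $y$. The exclusions ensure that components remain distinct within each atom.

Once all demands are served, we complete each atom of $L$ separately. By condition 1, for each state $q$, the number of its loose ends prescribed $q$ is at most the number of components in state $q$ that are not bound in it. Its partial assignment can therefore be completed with distinct components. Leaving all other loose ends unglued, we obtain a gluing that realizes the plan. □

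**Proposition 4.** *If all graphs in $\mathcal G$ are repeatable, then $\mathsf M$ extends to $\mathsf{CL}[\mathcal G,1]$.*

*Proof:* The *cut net* of a plan has the places and initial marking of the unfolding. It has the transitions of the atoms of $L$, with their loose ends deleted. In addition, for each demand $(c,p)$, every $p$-transition of $c$ can fire on its own.

Call a plan *bad* if it is realizable, its marking $m$ has exactly one token in every mutex of the cut net, and $m$ is an error marking under the realizing gluings. For deadlock queries, the last condition says that every atom of $L$ has an end whose port cannot fire, from the state at $m$ if the end is bound and from the prescribed state if it is loose. Thus the last two conditions are MSO properties of the plan.

By Lemmas 4 and 5, the existence of a bad plan is decidable. The algorithm accepts exactly when there is none.

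Suppose that an error marking $m$ is reachable in $N(\eta,\gamma)$. Let $L$ be the set of live atoms, prescribe the states of their targets at $m$, and let $D$ contain all pairs $(c,p)$ reached by their loose ends. The gluing $\gamma$ realizes this plan. Each step of $N(\eta,\gamma)$ splits into steps of the cut net, acting on disjoint sets of components. So $m$ is reachable in the cut net and satisfies its mutexes. The plan is bad, and the algorithm rejects.

Conversely, let $\gamma$ realize a bad plan, and let $\sigma$ be a mutex of $N(\eta,\gamma)$, viewed as a function from places to $\{0,1\}$. Consider a loose end of a live atom, with port $p$ and target $c$. The local transition at this end can be varied while those at the other ends stay fixed. All the resulting transitions preserve the number of tokens in $\sigma$, so

$$\delta=\sigma(q'[c])-\sigma(q[c])$$

is the same integer for all transitions $q\xrightarrow{p}q'$. Since $p$ is repeatable, there are transitions $q\xrightarrow{p}q'\xrightarrow{p}q''$. Then $2\delta=\sigma(q''[c])-\sigma(q[c])\in\{-1,0,1\}$, and hence $\delta=0$.

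The token count of $\sigma$ is therefore preserved separately by each loose end and by the bound part of each live atom. Every demand is reached by such an end, and deleting ends cannot increase the number of input places in $\sigma$. So $\sigma$ is a mutex of the cut net, and $|\sigma\cap m|=1$. Thus $m$ passes $\mathsf M$ in $N(\eta,\gamma)$. By Lemma 3, the query is not $\mathsf M$-provable. □

### 5.4. Proof of Theorem 1

The positive part of point 1 is Proposition 4. That of point 2 is Proposition 3, since an extension of $\mathsf{TM}$ is also an extension of $\mathsf T$. If $\mathcal G=\emptyset$, there are no loose ends and $\mathrm{Alarm}(X,0)$ decides provability, which gives the positive parts of points 3 and 4.

For the negative parts, choose $G\in\mathcal G$ violating the stated condition and apply Lemma 1. Point 1 follows from Proposition 2, point 2 from Proposition 1(1), and point 3 from Proposition 1(3). Point 4 follows from Proposition 1(1) if $G$ is not passive, and from Proposition 1(2) if it is. Here we use that property (B) for $\mathsf T$ implies property (B) for $\mathsf{TM}$ and $\mathsf{TW}$.

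In each case the library depends only on $G$ and the gadget. The rules of §4.1 have at most one predicate atom, and their predicates have arity at most five. □

## 6. Related Work

Trap and one-token invariants for pipelines, rings and trees were expressed in WSκS in [2], and carried over to inductively defined architectures in [1]. The undecidability theorem of [1] concerns actual safety. It does not limit the automation of structural proofs, whose existence is decidable in the fragment studied there.

The closest result known to us is due to Esparza, Raskin and Welzel [6, Theorem 2]. For processes with iteration pointers, they show that it is undecidable whether a property is inductive relative to given regular families of traps. Their proof uses the pointers to enforce grids, and our loose ends play a similar role. Their theorem rules out one particular check. Theorem 1 rules out every sound verifier that subsumes a method, and identifies the cases in which such a verifier exists.

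For regular transition systems, provability by invariants from a regular abstraction framework is decidable [7, 8], and EXPSPACE-complete in general [8]. Hardness proofs in that line of work use systems on which the invariants are exact, a device also used in Lemma 1. The counting abstraction of [5] applies to hyperedge-replacement grammars, whose languages have bounded treewidth. The classes of Propositions 3 and 4 have no such bound.

Loose interactions have also been studied from a logical point of view. Bozga, Bueri and Iosif [3] consider the problem of whether all models of a CL specification are tight, and [4] treats treewidth boundedness for a related logic. In Separation Logic, Echenim, Iosif and Peltier [9] show that allowing unallocated existential variables makes an otherwise decidable entailment problem undecidable. These results do not concern the structural invariants of the specified systems.

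Two ingredients of our proofs have classical origins. Passive loose ends resemble the disjunctive guards of Emerson and Kahlon [10], and keeping a few extremal witnesses, as in Proposition 3, follows the idea of their cutoff arguments. The invariants built from crossings adapt the cycle invariants of marked graphs [11].

## 7. Conclusions and Future Work

For loose variables that occur once, we have located the exact limit of verification by structural invariants in CL. Mutexes tolerate the ports that can fire twice in a row, and traps tolerate the read-only ports. The combination of traps with weak mutexes, which the WSκS encoding of [1] uses, tolerates no kind of loose port. In particular, the two notions of mutex behave differently: with read-only loose ends, traps and mutexes admit a terminating verifier, whereas traps and weak mutexes do not admit even a semi-algorithm.

If loose variables may occur twice, each of our three methods that use traps is blocked by every kind of loose port. We have not classified mutexes alone in that case. One-shot ports remain impossible by Proposition 2, and the case of repeatable ports is open. It is also open how far the twelve loose ports of our fixed libraries can be reduced.

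## References

[1] M. Bozga, R. Iosif, J. Sifakis, Verification of component-based systems with recursive architectures, arXiv:2112.08292 (2021).

[2] M. Bozga, J. Esparza, R. Iosif, J. Sifakis, C. Welzel, Structural invariants for the verification of systems with parameterized architectures, in: TACAS 2020, LNCS 12078, pp. 228–246.

[3] M. Bozga, L. Bueri, R. Iosif, Decision problems in a logic for reasoning about reconfigurable distributed systems, arXiv:2202.09637 (2022).

[4] M. Bozga, L. Bueri, R. Iosif, F. Zuleger, The treewidth boundedness problem for an inductive separation logic of relations, arXiv:2310.09542 (2023).

[5] M. Bozga, R. Iosif, A. Sangnier, N. Villani, Counting abstraction for the verification of structured parameterized networks, arXiv:2502.15391 (2025).

[6] J. Esparza, M. Raskin, C. Welzel, Abduction of trap invariants in parameterized systems, arXiv:2108.09101 (2021).

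[7] J. Esparza, M. Raskin, C. Welzel, Regular model checking upside-down: an invariant-based approach, arXiv:2205.03060 (2022).

[8] P. Czerner, J. Esparza, V. Krasotin, C. Welzel-Mohr, Computing inductive invariants of regular abstraction frameworks, in: CONCUR 2024, arXiv:2404.10752.

[9] M. Echenim, R. Iosif, N. Peltier, Entailment is undecidable for symbolic heap separation logic formulæ with non-established inductive rules, Information Processing Letters 173 (2022).

[10] E. A. Emerson, V. Kahlon, Reducing model checking of the many to the few, in: CADE 2000, LNCS 1831, pp. 236–254.

[11] F. Commoner, A. W. Holt, S. Even, A. Pnueli, Marked directed graphs, Journal of Computer and System Sciences 5 (1971) 511–523.

[12] E. L. Post, A variant of a recursively unsolvable problem, Bulletin of the AMS 52 (1946) 264–268.

[13] J. W. Thatcher, J. B. Wright, Generalized finite automata theory with an application to a decision problem of second-order logic, Mathematical Systems Theory 2 (1968) 57–81.

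[14] R. J. Parikh, On context-free languages, Journal of the ACM 13 (1966) 570–581.

[15] B. Courcelle, Structural properties of context-free sets of graphs generated by vertex replacement, Information and Computation 116 (1995) 275–293.
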